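# Tight Inductive Confidence Machines for Heteroscedastic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized Inductive Confidence Machine (ICM) divides each residual by a learned estimate of its size. Its predictive regions are always valid, but when the noise level varies by a factor $R$ it may need order $R^2$ examples to make them tight. We show that tight prediction with confidence reduces to bare prediction. From two regression algorithms over arbitrary function classes, one for the centre and one for the scale, we build an ICM that passes each proper training example once to each algorithm. For symmetric unimodal noise and any distribution of the attributes, its regions approach the shortest conditionally valid intervals. The mean squared error is at most the entropy of the classes divided by the sample size, plus an approximation error, up to an overhead. The overhead is polylogarithmic in $R$ if the second algorithm predicts the square root of the scale, and $R^{o(1)}$ if it predicts the logarithm by least squares. For parametric classes the rate is minimax up to these factors and logarithms of the sample size.

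## 1 Introduction

A regression algorithm answers a query with a single number and says nothing about how far off that number may be. Papadopoulos, Proedrou, Vovk, and Gammerman (2002) showed how to turn such an *underlying algorithm* into a predictor of intervals at almost no extra cost. Their Inductive Confidence Machine, now usually called split conformal prediction, is valid for every i.i.d. distribution.

They also wanted intervals that are narrow for easy examples and wide for hard ones. To this end they ran the underlying algorithm a second time, on the logarithms of the absolute residuals, and divided each residual by the resulting estimate of its size. They supported the tightness of this construction by experiments.

The difficulty in proving tightness is circular. The noise level at $x$ shows in the residuals only when the centre is known to better than that level. The centre may be learnable that accurately only when the noisy examples have been given small weights. Fitting the centre first can fail even with one parameter (Section 5). Fitting both by joint likelihood is a non-convex problem even for linear classes, and the underlying algorithm is not designed to solve it.

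In this paper we show that the underlying algorithms nevertheless suffice. We call them on successive small batches with modified labels and weights, and prove that the resulting rule converges globally. The function classes need not be linear or convex, and nothing is assumed about the distribution of the attributes.

Section 2 defines the machine and Section 3 proves its tightness. Section 4 describes its computations, and Section 5 gives lower bounds. We first review related work.

Informative conditional validity is impossible without assumptions (Barber et al., 2021). In a location-scale model the normalized ICM is conditionally valid if it is given the true centre and scale (see Dewolf, De Baets, & Waegeman, 2023). Symmetric unimodal noise is the usual condition for the efficiency of symmetric intervals (Lei et al., 2018). For conformalized quantile regression (Romano, Patterson, & Candès, 2019), Yao, He, and Gastpar (2025) prove finite-sample bounds for linear classes. These depend polynomially on the ratio of the largest to the smallest conditional density and on the conditioning of the attributes.

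Log-linear scale models and iterative reweighting are classical (Harvey, 1976; Davidian & Carroll, 1987). If computation is ignored, entropy rates follow from general density estimation (e.g., Baraud, Birgé, & Sart, 2017). The closest algorithmic work is that of Baby et al. (2023), who alternate between centre and scale and obtain near-optimal parameter estimates for Gaussian attributes, a linear centre, and a scale of the form $|v\cdot x|$. Dalalyan et al. (2013) obtain a convex problem by modelling the inverse scale and the ratio of centre to scale instead. Compton and Schramm (2026) study linear regression with unknown, unmodelled variances. We know of no earlier reduction for general classes whose overhead is subpolynomial in the range of the noise.

Several of our tools are borrowed. The procedure is a form of gradient boosting (Friedman, 2001) with steps as in Frank and Wolfe (1956), and boosting of location and scale is used in practice (Mayr et al., 2012; Duan et al., 2020). The loss is a capped version of that in Barron (2019). We control overfitting by a quadratic offset, as in Liang, Rakhlin, and Sridharan (2015), and deduce convergence from an inequality of the kind used by Polyak (1963). The main new step, Lemma 3, is that such an inequality holds at every rule, however inaccurate.

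## 2 Boosted Inductive Confidence Machine

The training set consists of $l$ i.i.d. examples $(x_i,y_i)$, with attributes in any measurable space and real labels. We split it into a proper training set of size $m\ge3$ and a calibration set of size $k=l-m\ge1$.

Fix a parameter $B$, and think of $R=e^B$ as the range of the noise. We are given two classes of functions:

- a class $\mathcal F$ with values in $[-1,1]$, for the centre (the bound is a choice of units);
- a class $\mathcal G$ with values in $[-B,B]$, for the logarithm of the scale.

The second is fitted with an intercept, so we put $\mathcal G^+:=\{\psi+c:\psi\in\mathcal G,\ |c|\le B\}$.

Let $H$ be Huber's loss: $H(t)=t^2/2$ for $|t|\le1$, and $H(t)=|t|-1/2$ otherwise. An *underlying algorithm* for a class receives points $x_i$, labels $t_i$, weights $w_i\ge0$ and scales $c_i>0$. It returns a member $\varphi$ of the class that minimizes

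$$\sum_i w_iH\big((t_i-\varphi(x_i))/c_i\big)\tag{1}$$

to within an additive error of 1. Large $c_i$ give weighted least squares. The machine has no other access to the classes. It comes in two versions:

- the *root version* uses underlying algorithms for $\mathcal F$ and $\{e^{\psi/2}:\psi\in\mathcal G^+\}$, and has $\nu:=0$;
- the *logarithmic version* uses underlying algorithms for $\mathcal F$ and $\mathcal G^+$, and has $\nu:=\sqrt{(\ln B)/B}$.

In both versions set

$$\Omega:=e^{5\nu B},\qquad \gamma:=\frac1{\Omega B^5},\qquad \kappa:=\Omega^2B^8,\qquad T:=\lceil\kappa\ln m\rceil .$$

Thus $\Omega=1$ in the root version, and $\Omega=e^{5\sqrt{B\ln B}}=R^{o(1)}$ in the logarithmic version. Write $\langle z\rangle:=\sqrt{1+z^2}$ and

$$\omega(z):=\min(\langle z\rangle,e^{5B})^\nu,\qquad \rho(z):=\int_0^z\frac{t\,\omega(t)}{\langle t\rangle^2}\,dt,\qquad \chi(z):=z\rho'(z).$$

A *rule* is a pair of functions $(f,g)$. Its standardized residual on an example is $z:=(y-f(x))e^{-g(x)}$, and its loss is $\rho(z)+g(x)/2$.

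We allow two kinds of *moves* from a rule. Each move has a *cost* $S$ on each example.

A *centre move*, indexed by $\varphi\in\mathcal F$, replaces $f$ by $f+\gamma(\varphi-f)$. With $\theta:=z/\langle z\rangle$ and $u:=\gamma(\varphi-f)e^{-g}/\langle z\rangle$, its cost is

$$S:=12\,\omega(z)\big[H(u-\theta/12)-H(\theta/12)\big].\tag{2}$$

A *scale move* is indexed by $\psi\in\mathcal G^+$. In the root version it replaces $e^{g/2}$ by $(1-\gamma)e^{g/2}+\gamma e^{\psi/2}$, at cost

$$S:=(1-2\chi(z))h+\frac{6h^2}{\langle z\rangle}+\tfrac12H(2h),\qquad h:=\gamma\big(e^{(\psi-g)/2}-1\big).\tag{3}$$

In the logarithmic version it replaces $g$ by $g+h$, at cost

$$S:=(\tfrac12-\chi(z))h+\Omega h^2,\qquad h:=\gamma(\psi-g).\tag{4}$$

The machine starts from $f=g=0$ and takes $T$ disjoint batches of $n:=\lfloor m/T\rfloor$ examples from the proper training set. On each batch it finds the centre move and the scale move of least total cost, to within 1, and makes the cheaper of the two. This takes one call to each underlying algorithm (Section 4). All rules produced satisfy $|f|\le1$ and $|g|\le2B$.

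The final rule is calibrated as usual. The strangeness of a calibration example is $\alpha_i:=|y_i-f(x_i)|e^{-g(x_i)}$. For a significance level $\delta\in(0,1)$, let $t_\delta$ be the $\lceil(1-\delta)(k+1)\rceil$-th smallest $\alpha_i$, or $\infty$ if there is none. The predictive region is

$$\Gamma_\delta(x):=\{y:\ |y-f(x)|\le t_\delta e^{g(x)}\}.$$

## 3 Validity and Tightness of the Predictive Regions

The rule depends only on the proper training set. By Proposition 1 of Papadopoulos et al. (2002) and the remark following its proof, a new example satisfies $\mathbf P\{y\notin\Gamma_\delta(x)\}\le\delta$ under every i.i.d. distribution.

For tightness we assume

$$y=f^*(x)+\sigma(x)\xi,\qquad |f^*|\le1,\qquad|\ln\sigma|\le B.\tag{5}$$

Here $\xi$ is independent of $x$. Its unknown density $p$ is even, non-increasing on $[0,\infty)$, and satisfies $p(t)\le K/(1+t^2)$. This includes Gaussian, uniform, Laplace and Cauchy noise. If $q_\delta$ is the $(1-\delta)$-quantile of $|\xi|$, then

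$$\Gamma^*_\delta(x):=\{y:\ |y-f^*(x)|\le q_\delta\sigma(x)\}$$

is a shortest region with conditional probability $1-\delta$.

The classes need not contain the truth. Their approximation error is

$$\varepsilon:=\inf_{\varphi\in\mathcal F,\ \psi\in\mathcal G}\mathbf E\left[\frac{(\varphi-f^*)^2}{\sigma^2}+\frac{e^\psi}\sigma+\frac\sigma{e^\psi}-2\right].$$

Let $\mathcal F_0\subseteq\mathcal F$ and $\mathcal G_0\subseteq\mathcal G^+$ be finite nets in the supremum norm, of radii $e^{-2B}/m$ and $1/m$. They are used only in the analysis. Put

$$D:=\ln(\#\mathcal F_0+\#\mathcal G_0),\qquad \eta:=\Omega^6B^{20}\left(\varepsilon+\frac{D\ln m}m\right).$$

The letters $c,C$ denote positive constants that depend only on $K$ and may change from line to line.

**Theorem 1.** *For every $K$ there is $B_0$ such that, if $B\ge B_0$ and (5) holds, both versions of the machine have the following properties. Expectations are over the training set and a new $x$.*

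*(i) For some constant $c_0$ with $|c_0|\le C$,*

$$\mathbf E\min\left\{1,\ \frac{(f-f^*)^2}{\sigma^2}+(g-\ln\sigma-c_0)^2\right\}\le\eta .$$

*(ii) The predictive regions approach the ideal ones at all levels at once:*

$$\mathbf E\sup_\delta\ \mathbf P\big\{y\in\Gamma_\delta(x)\,\triangle\,\Gamma^*_\delta(x)\ \big|\ x,\text{ training set}\big\}^2\le C(\eta+1/k).$$

*In particular, this bounds the mean squared deviation of the conditional coverage from $1-\delta$.*

*(iii) For each $\delta$, with $C_\delta$ depending only on $K$ and $\delta$, the widths satisfy*

$$\mathbf E\min\left\{1,\ \ln^2\frac{|\Gamma_\delta(x)|}{|\Gamma_\delta^*(x)|}\right\}\le C_\delta(\eta+1/k).$$

The proof takes the rest of this section. We take $B_0$ large enough that $\nu\le1/2$ and that a factor $B$ absorbs any of the constants below.

### The Expected Loss

We first normalize the noise. We have $\chi_0(t)\le\chi(t)\le|t|^{1/2}$, where $\chi_0(t):=t^2/\langle t\rangle^2$. Hence, for every real $t$,

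$$1-\pi Ke^{t}\le\mathbf E\chi(\xi e^{-t})\le Ce^{-t/2}.$$

By continuity, $\mathbf E\chi(\xi e^{-c_0})=1/2$ for some $|c_0|\le C$. Replace $\xi$ by $\xi e^{-c_0}$ and $\sigma$ by $\sigma e^{c_0}$. This changes $K$ by a bounded factor and leaves $\Gamma^*_\delta$ unchanged. From now on $\mathbf E\chi(\xi)=1/2$ and $|\ln\sigma|\le2B$.

Fix a rule and a point $x$, and put

$$a:=\frac{f-f^*}\sigma,\qquad b:=g-\ln\sigma,\qquad s:=e^b,$$

so that $z=(\xi-a)/s$. The conditional excess loss over the true rule is

$$j(a,b):=\mathbf E[\rho(z)-\rho(\xi)]+b/2 .$$

Its partial derivatives are $j_a=-\mathbf E\rho'(z)/s$ and $j_b=\frac12-\mathbf E\chi(z)$. We also write

$$M:=\max(1,s,|a|),\qquad W:=(M/s)^\nu,\qquad U:=Wa^2/M^2,$$

$$v:=\min(|b|,1),\qquad r:=\min(1,a^2+b^2).$$

Note that $|b|\le4B$, $1\le M/s\le e^{4B}$, and $v^2\le r\le C(U+v^2)$.

**Lemma 1.** *The following bounds hold:*

$$a\,j_a\ge cU;\tag{6}$$

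$$j_b\le-cvs^{-\nu}\ \text{ if }b\le0,\qquad j_b\ge cv-CU\ \text{ if }b>0;\tag{7}$$

$$\mathbf E\frac1{s\langle z\rangle}\le\frac{CB}M,\qquad \mathbf E\frac1{s^2\langle z\rangle^2}\le\frac C{M^2\min(s,1)};\tag{8}$$

$$cr\le j\le C\Omega Br,\qquad |j_a|+|j_b|\le C\Omega B\sqrt r.\tag{9}$$

*Proof.* An even density that is non-increasing on $[0,\infty)$ is a mixture of uniform densities on intervals $[-\tau,\tau]$ (Khinchin's representation). Here

$$\mathbf P\{\tau>16K\}\le2\mathbf P\{|\xi|>8K\}\le1/2.$$

The function $\rho$ is concave in $z^2$, since its derivative with respect to $z^2$ is $\omega(z)/(2\langle z\rangle^2)$. By symmetry take $a>0$, and put $z_1:=(a+\tau)/s$. The contribution of a given $\tau$ to $j_a$ is

$$\frac{\rho((a+\tau)/s)-\rho((a-\tau)/s)}{2\tau}\ge\frac a{s^2}\,\frac{\omega(z_1)}{\langle z_1\rangle^2}.$$

This is always non-negative. For $\tau\le16K$ we have $\langle z_1\rangle\le CM/s$, so it is at least $caW/M^2$. This proves (6).

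The same representation shows that $\mathbf E\chi(z)\ge\mathbf E\chi(\xi/s)$, because $\chi$ is even and increasing in $|z|$. The event $1/(8K)\le|\xi|\le8K$ has probability at least $1/2$, and on it $|\chi_0(\xi/s)-\chi_0(\xi)|\ge cv$. For $b\le0$,

$$\chi(\xi/s)-\chi(\xi)\ge\omega(\xi/s)\big(\chi_0(\xi/s)-\chi_0(\xi)\big)\ge0,$$

and $\omega(\xi/s)\ge cs^{-\nu}$ on that event. This gives the first half of (7).

For $b>0$ we likewise get $\frac12-\mathbf E\chi(\xi/s)\ge cv$. It remains to show that $\mathbf E\chi(z)-\mathbf E\chi(\xi/s)\le CU$.

- If $|a|\ge s$, then $U=W$ and $\mathbf E\chi(z)\le\mathbf E\langle z\rangle^\nu\le W\,\mathbf E(2+|\xi|)^{1/2}\le CW$.
- If $|a|<s$, then $U=a^2/s^2$. We have $\chi''\le C$ except at the two points where the cap in $\omega$ begins, and there $\chi'$ can only jump down. So $\chi(t+h)+\chi(t-h)-2\chi(t)\le Ch^2$. Apply this with $t=\xi/s$ and $h=a/s$, and use the symmetry of $\xi$.

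For (8), note that $s\langle z\rangle=\sqrt{s^2+(\xi-a)^2}$, which settles the case $M=s$. Otherwise the event $|\xi-a|\ge M/2$ contributes at most $2/M$ and $4/M^2$ to the two expectations. On its complement the density is at most $C/M^2$, and the Lebesgue integrals of the two integrands are at most $CB$ and $\pi/s$.

For (9), integrating (7) along $a=0$ gives $j(0,b)\ge cv^2$. By (6), $j(a,b)-j(0,b)$ is non-negative, and is at least $c\min(a^2,1)$ when $|b|\le1$. Thus $j\ge cr$.

On the square $|a|,|b|\le1$ the gradient of $j$ is $C\Omega$-Lipschitz, since $\rho''$, $\chi'$ and $z\chi'(z)$ are bounded by $C\Omega$. It vanishes at the origin, so the upper bounds hold there. Outside the square $r=1$. Then $|j_b|\le\Omega$, and the bound $|\rho'(t)|\le\Omega/\langle t\rangle$ together with (8) gives $|j_a|\le C\Omega B$. Finally $j(0,b)\le4\Omega B$, and $j(a,b)-j(0,b)\le C\Omega B$ because the integral of $1/\langle t\rangle$ over an interval of length at most $e^{4B}$ is at most $CB$. □

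### The Cost of a Move

Let $\Delta$ be the change in the loss on an example caused by a move, and let $\lambda:=1/(\Omega^2B^3)$. Write $N(u):=\min(u^2,|u|)$.

**Lemma 2.** *For every move and every example, $\lambda|\Delta|\le1/2$ and $\Delta+\lambda\Delta^2\le S$. For a centre move, moreover, $S\le\omega(z)(-\theta u+13N(u))$.*

*Proof.* Consider a centre move. As a function of $u$, the quantity $S/\omega(z)+\theta u$ vanishes at 0 together with its derivative. Its second derivative is 12 on $[\theta/12-1,\theta/12+1]$ and 0 elsewhere. So it lies between $3N(u)$ and $13N(u)$.

Now $\Delta=\rho(z-u\langle z\rangle)-\rho(z)$. Concavity in $z^2$ gives $\Delta\le\omega(z)(-\theta u+u^2/2)$. Also $\Delta\le\omega(z)|u|$, because $\rho(t)$ increases with $|t|$ and $|\rho'(t)|\le\omega(t)/\langle t\rangle$, which decreases with $|t|$. Together these give

$$\Delta\le\omega(z)(-\theta u+2N(u))\le S-N(u).$$

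If $|u|\le1/2$, then $\langle t\rangle\ge\langle z\rangle/2$ along the step, so $|\Delta|\le2\Omega|u|$. In every case the step has length at most $2e^{2B}$, so $|\Delta|\le C\Omega B$. Hence $\lambda\Delta^2\le N(u)$.

For a scale move, the first two derivatives of the loss in $g$ are $\frac12-\chi(z)$ and $z\chi'(z)$. Both are at most $\Omega$ in absolute value; for the second, $0\le z\chi'(z)\le(\frac12+\nu)\Omega$. In the logarithmic version this gives $\Delta\le S-\Omega h^2/2$ and $|\Delta|\le\Omega|h|$, which suffices.

In the root version $h\ge-\gamma\ge-1/4$. With $w:=\langle z\rangle^{-2}$,

$$\Delta=F(h)-\ln(1+h),\qquad F(h):=\tfrac12\ln\big(1-w+w(1+h)^4\big).$$

The argument of the last logarithm is at least $w(1+h)^4$ and at least $(3/4)^4$. It is therefore at least their geometric mean, $\frac9{16}\sqrt w(1+h)^2$. This gives $F''\le12\sqrt w$, and so $F(h)\le2wh+6\sqrt w\,h^2$. We can rewrite (3) as

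$$S=2wh+6\sqrt w\,h^2+Q(h),\qquad Q(h):=\begin{cases}h^2-h,&h\le1/2,\\-1/4,&h>1/2.\end{cases}\tag{10}$$

Thus $S-\Delta\ge Q(h)+\ln(1+h)\ge\min(h^2,1)/7$. The change in $g$ is $2\ln(1+h)$ and is at most $4B$ in absolute value. So $|\Delta|\le CB\min(|h|,1)$, and $\lambda\Delta^2\le S-\Delta$.

In all cases $|\Delta|\le C\Omega B$, so $\lambda|\Delta|\le1/2$. □

### There Is Always a Good Move

Two kinds of points can oppose progress. Where the centre is wrong, the residuals are large and resist lowering the scale. Where the scale is far too small, a label that falls near a wrong centre by chance gets a huge weight and resists moving the centre. The next lemma shows that these effects cannot block both moves at once.

Let $J$ be the average of $j$ over $x$, and let $P$ denote expectation over a new example.

**Lemma 3.** *For every rule with $|f|\le1$ and $|g|\le2B$, the infimum of $PS$ over all moves is at most $-J/\kappa+\kappa\varepsilon$.*

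*Proof.* Take $\varphi\in\mathcal F$ and $\psi\in\mathcal G+c_0\subseteq\mathcal G^+$, and put

$$a_0:=\frac{\varphi-f^*}\sigma,\qquad b_0:=\psi-\ln\sigma,\qquad \varepsilon_0:=a_0^2+(e^{b_0/2}-e^{-b_0/2})^2 .$$

The infimum of $P\varepsilon_0$ over such pairs is at most $C\varepsilon$. Let $S_1$ and $S_2$ be the conditional expectations, given $x$, of the costs of the moves indexed by $\varphi$ and $\psi$. We will find a number $A\in[1,CB]$, independent of $x$, such that

$$AS_1+S_2\le\gamma\big(-cr+C\Omega^2B^7\varepsilon_0\big)\quad\text{for every }x.\tag{11}$$

This proves the lemma. Indeed, averaging over $x$, dividing by $A+1$, and using $J\le C\Omega B\,Pr$ gives

$$\min(PS_1,PS_2)\le-\frac{cJ}{\Omega^2B^7}+C\Omega B^2P\varepsilon_0 .$$

Put $\Pi(t):=\mathbf E\big[\omega(z)N\big(\gamma t/(s\langle z\rangle)\big)\big]$. By Lemma 2 and $N(u+u')\le4N(u)+4N(u')$,

$$S_1\le\gamma(a_0-a)j_a+52\,\Pi(a)+52\,\Pi(a_0).$$

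If $|b|\le1$, then $\Pi(a_0)\le C\gamma^2a_0^2$. If $|b|>1$, then $r=1$ and (8) gives $\Pi(a_0)\le C\gamma\Omega B|a_0|$. Now use (6), (9), and

$$C\Omega B\sqrt{r\varepsilon_0}\le r/B^2+C^2\Omega^2B^4\varepsilon_0.$$

We obtain

$$S_1/\gamma\le-cU+C\,\Pi(a)/\gamma+r/B^2+C\Omega^2B^4\varepsilon_0 .\tag{12}$$

*The root version.* Here $\Omega=1$ and $\gamma=B^{-5}$. Put $d_0:=e^{b_0/2}-1$, so that $d_0^2\le\varepsilon_0$. Then $h=h_1+h_2$, where

$$h_1:=\gamma(s^{-1/2}-1),\qquad h_2:=\gamma d_0s^{-1/2}.$$

Suppose first that $s\ge B^{-4}$. The second bound in (8) gives $\Pi(a)\le C\gamma^2B^4U=C\gamma U/B$. By (3), $S_2\le2hj_b+7h^2$.

The sign of $h_1$ is opposite to that of $b$. We have $c\gamma v\le|h_1|\le\gamma B^2v$, and $|h_1|\le\gamma$ if $b>0$. So (7) gives $2h_1j_b\le\gamma(-cv^2+CU)$. Also $|h_2|\le\gamma B^2\sqrt{\varepsilon_0}$, so by (9),

$$2h_2j_b\le C\gamma B^3\sqrt{r\varepsilon_0},\qquad 7h^2\le C\gamma(v^2+\varepsilon_0)/B.$$

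Therefore

$$S_2/\gamma\le-cv^2+CU+Cr/B+CB^7\varepsilon_0 .$$

Add $A$ times (12), with $A$ a sufficiently large constant. The sum is at most $-c(U+v^2)+Cr/B+CB^7\varepsilon_0$, which gives (11).

Suppose now that $s<B^{-4}$. The first bound in (8) gives $\Pi(a)\le C\gamma B$, so $S_1/\gamma\le CB+CB^4\varepsilon_0$. It also gives $\mathbf E\langle z\rangle^{-2}\le\mathbf E\langle z\rangle^{-1}\le CBs$. Since $|h|\le\gamma(2+|d_0|)/\sqrt s$, the first two terms of (10) have expectation at most $C\gamma(1+\varepsilon_0)$.

The function $Q$ is non-increasing. If $|d_0|\le1/2$, then $h\ge\gamma B^2/4$ and $Q(h)\le-\gamma B^2/8$. Otherwise $\varepsilon_0>1/4$ and $Q(h)\le Q(-\gamma)\le2\gamma$. In either case

$$S_2/\gamma\le-cB^2+CB^2\varepsilon_0 .$$

The term $-cB^2$ outweighs $ACB$, so (11) holds with the same $A$.

*The logarithmic version.* Put $V:=|b|\,v\max(1,1/s)^\nu$. Then $r\le C(U+V)$ and $b^2\le4BV$. We claim that

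$$\Pi(a)\le C\gamma(U+V)/B^2.\tag{13}$$

If $M\le es$, then $\Pi(a)\le\gamma^2a^2/s^2\le C\gamma^2U$, which suffices. If $M>es$, then either $M=|a|$, or $M=1$ and $b<-1$. In both cases $W\le U+V$. Using $N(u)\le|u|^{1+\nu}$, $\omega(z)\le\langle z\rangle^\nu$ and (8), we get

$$\Pi(a)\le\gamma^{1+\nu}\left(\frac{|a|}s\right)^\nu|a|\ \mathbf E\frac1{s\langle z\rangle}\le CB\gamma^{1+\nu}W.$$

Since $\gamma^\nu\le\Omega^{-\nu}=B^{-5}$, this proves (13).

By (7), $bj_b\ge cV-CBU$. Using (4), (9) and $b_0^2\le\varepsilon_0$,

$$\frac{S_2}\gamma=(b_0-b)j_b+\frac{(b_0-b)^2}{B^5}\le-cV+CBU+\frac r{B^2}+C\Omega^2B^4\varepsilon_0 .$$

Add $A$ times (12), with $A$ a sufficiently large constant multiple of $B$, and apply (13). The sum is at most

$$-c(U+V)+C(U+V)/B+C\Omega^2B^5\varepsilon_0,$$

which gives (11). □

### Proof of Theorem 1

(i) If $m<T$, then $\eta\ge1$ and there is nothing to prove. Otherwise consider one batch, condition on the earlier ones, and let $P_n$ denote the average over the batch.

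For a fixed move put $Z:=P\Delta-P_n(\Delta+\lambda\Delta^2)$. The inequality $e^{-t-t^2}\le1-t$, valid for $t\le1/2$, gives

$$Pe^{-\lambda\Delta-\lambda^2\Delta^2}\le1-\lambda P\Delta\le e^{-\lambda P\Delta}.$$

Hence $\mathbf Ee^{\lambda nZ}\le1$. By Jensen's inequality, the maximum of $Z$ over the moves indexed by $\mathcal F_0$ and $\mathcal G_0$ has expectation at most $D/(\lambda n)$.

The loss is $e^{2B}$-Lipschitz in $f$ and $\Omega$-Lipschitz in $g$, and the new rule is 1-Lipschitz in the index of the move. So replacing an index by the nearest point of its net changes $\Delta$ by at most $\Omega/m$, and $Z$ by at most $3\Omega/m$.

By Lemma 2, the chosen move changes $J$ by $P\Delta\le P_nS+\sup Z$. Its value of $P_nS$ exceeds that of any fixed move by at most $1/n$. Let $J_t$ be the value of $J$ after $t$ batches. Lemma 3 now gives

$$\mathbf EJ_{t+1}\le(1-1/\kappa)\,\mathbf EJ_t+\kappa\varepsilon+C\Omega^2B^3D/n .$$

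We have $J_0\le C\Omega B$, $T\ge\kappa\ln m$ and $n\ge m/(4\kappa\ln m)$. Therefore

$$\mathbf EJ_T\le C\kappa^2\Omega^2B^3\left(\varepsilon+\frac{D\ln m}m\right)=\frac{C\eta}B .$$

Since $r\le Cj$, undoing the normalization gives (i).

(ii) We return to the normalized $\xi$ and $\sigma$. Let $\Phi$ be the distribution function of $|\xi|$, and condition on the proper training set. Unimodality gives $2tp(t)\le1$, so $|\Phi(ts)-\Phi(t)|\le|b|$. Hence, given $x$, the symmetric difference of the events $\{|\xi-a|\le ts\}$ and $\{|\xi|\le t\}$ has probability at most

$$\min(1,\,2K|a|+|b|)\le C\sqrt{r(x)}$$

for every $t$. Averaging over $x$ shows that the distribution function $\bar\Phi$ of the strangeness is uniformly within $C\sqrt{Pr}$ of $\Phi$.

Let $\Phi_k$ be the empirical distribution function of the $\alpha_i$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbf P\{\|\Phi_k-\bar\Phi\|_\infty>t\}\le2e^{-2kt^2}$. It gives $\mathbf E\|\Phi_k-\bar\Phi\|_\infty^2\le1/k$. There are almost surely no ties, so $|\Phi_k(t_\delta)-(1-\delta)|\le2/k$. Thus, for all $\delta$,

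$$|\Phi(t_\delta)-\Phi(q_\delta)|\le\zeta:=C\sqrt{Pr}+\|\Phi_k-\bar\Phi\|_\infty+2/k .$$

The conditional probability in (ii) is therefore at most $C\sqrt{r(x)}+\zeta$. Square this, take expectations, and use (i).

(iii) The ratio of the widths is $st_\delta/q_\delta$. We have $q_\delta\ge(1-\delta)/(2K)$ and

$$\delta/4\le\int_0^\infty\min\big(p(q_{\delta/2}),K/t^2\big)\,dt=2\sqrt{Kp(q_{\delta/2})}.$$

So $p\ge\delta^2/(64K)$ on $[0,q_{\delta/2}]$, and this interval contains $t_\delta$ when $\zeta\le\delta/2$. It follows that $\min(1,|\ln(t_\delta/q_\delta)|)\le C_\delta\zeta$. Together with $\min(1,b^2)\le r$, this proves (iii). □

## 4 Explicit Form of the Machine

We now check that the two minimizations on a batch have the form (1). Up to a constant, the total of (2) is exactly (1) with

$$w_i=12\,\omega(z_i),\qquad c_i=\frac{e^{g(x_i)}\langle z_i\rangle}\gamma,\qquad t_i=f(x_i)+\frac{y_i-f(x_i)}{12\gamma}.$$

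Minimizing the total of (4) is unweighted least squares over $\mathcal G^+$, with labels

$$g(x_i)+\tfrac12B^5\big(\chi(z_i)-\tfrac12\big).$$

In (3), $h$ is an affine function of $e^{\psi(x)/2}$, so each example contributes one weighted square and one Huber term.

The batches are disjoint. If the running times of the underlying algorithms are superadditive in the number of examples, all $2T$ calls together cost no more than one call to each algorithm on $m$ examples. In addition the rule, a combination of at most $T$ fitted functions, must be evaluated on each example. For linear classes it collapses to a single pair of weight vectors.

### Examples

Suppose each class has $d$ parameters in a unit ball and is $\Lambda$-Lipschitz in them for the supremum norm, where $\Lambda\ge1$. Then $D=O(d(B+\ln(m\Lambda)))$. This covers neural networks with bounded weights and inputs, given an algorithm for (1). If the classes contain the truth and $R$ and $\Lambda$ are polynomial in $m$, the root version has

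$$\eta=(d/m)\,(\ln m)^{O(1)}.$$

The setting of Papadopoulos et al. (2002) corresponds to $\|x\|\le1$ in $\mathbb R^d$ and

$$\mathcal F=\{w\cdot x:\|w\|\le1\},\qquad \mathcal G=\{w\cdot x:\|w\|\le B\},$$

with the norm constraints in the role of the ridge penalty. Every call in the logarithmic version is then a convex program. When the model is correct, $\eta=R^{o(1)}d(\ln m)^2/m$, however ill-conditioned the attributes are.

### Fixed Prediction Interval

One may also be given an interval $I$ and asked how likely it is to contain the label. For this, output the fraction of signed calibration residuals $(y_i-f(x_i))e^{-g(x_i)}$ that lie in $(I-f(x))e^{-g(x)}$. The proof of (ii) applies with $\xi$ in place of $|\xi|$. It shows that the supremum over intervals $I$ of the distance from this fraction to $\mathbf P\{y\in I\mid x\}$ has mean square at most $C(\eta+1/k)$.

## 5 Lower Bounds

We first show that a better scale estimate alone cannot repair the two-step construction.

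**Proposition 1.** *Let $x$ be uniform on $\{0,1\}$, $f^*=0$, $\sigma(x)=e^{-Bx}$, and $\xi$ standard normal. Let $\hat f$ be the constant fitted by least squares to $m$ examples, and let $\delta\le1/2$. With probability at least $1/4$, every interval centred at $\hat f$ with conditional coverage at least $1-\delta$ at $x=1$ is at least $R/(3q_\delta\sqrt m)$ times as wide as $\Gamma_\delta^*(1)$.*

*Proof.* With probability at least $1/2$, at least half of the examples have $x=0$. Given such attributes, $\hat f$ is centred normal with variance at least $1/(2m)$. So $|\hat f|\ge1/(3\sqrt m)$ with conditional probability at least $1/2$. An interval centred at $\hat f$ with coverage at least $1/2$ must contain 0, whereas $\Gamma_\delta^*(1)$ has half-width $q_\delta/R$. □

Next we show that the rate $d/l$ cannot be improved by any method.

**Proposition 2.** *Let $d\le l$, let $x$ be uniform on the standard basis of $\mathbb R^d$, and let $y=w\cdot x+\xi$ with $\xi$ standard normal. For every $\delta$ and every region predictor $\Gamma$ there is $w\in[-1,1]^d$ such that*

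$$\mathbf E\ \mathbf P\{y\in\Gamma(x)\,\triangle\,\Gamma_\delta^*(x)\mid x,\text{ training set}\}^2\ge c_\delta\,d/l,$$

*where $c_\delta>0$ depends only on $\delta$.*

*Proof.* Draw $w$ uniformly from $\{-\tau,\tau\}^d$, with $\tau:=\frac12\sqrt{d/l}$. Condition on the new $x$ being the $i$-th basis vector and on all coordinates of $w$ except $w_i$. The two possible laws of the training set have Kullback–Leibler divergence $2\tau^2l/d=1/2$. By Pinsker's inequality their total variation distance is at most $1/2$.

The two possible ideal intervals differ on a set of length at least $c_\delta\tau$, on which both label densities are at least $c_\delta$. So for any region the two error probabilities sum to at least $c_\delta^2\tau$. Squaring and integrating over the common part of the two laws proves the claim, after renaming the constant. □

## 6 Conclusions

Under symmetric unimodal noise, two algorithms for bare prediction are enough to produce nearly shortest, nearly conditionally valid predictive regions. This holds for arbitrary function classes and attribute distributions, with only a subpolynomial penalty for the range of the noise. The machine remains valid when the model is wrong.

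The result has three limitations. The exponents in Theorem 1 are large, so the stated parameters are not a practical prescription, and we report no experiments. For non-convex classes the result is a reduction, since it assumes that (1) can be minimized. The proof also uses the symmetry and unimodality of the noise. We leave open the case of skewed noise, and whether the logarithmic version can attain polylogarithmic overhead.
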